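# How many $m$-copy shots does hybrid shadow estimation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid shadow estimation learns $\operatorname{tr}(O_i\rho^m)$ for many observables from joint measurements on $m$ copies. The number of these expensive shots grows with the shadow norm. We determine how much of this cost can be moved to cheap shots on at most $s<m$ copies. Consider $T$ bounded observables known in advance and additive error $\epsilon$, and let $B=\min\{T,\epsilon^{-2/\lfloor s/2\rfloor}\}$. After $\mathrm{poly}(T,1/\epsilon)$ cheap shots, $\mathcal O(B\epsilon^{-2}\log 2T)$ expensive shots suffice. The protocol uses general single-copy measurements and need not be computationally efficient. Conversely, for fixed $m$, small $\epsilon$ and large dimension $d$, some lists require $\Omega(B\epsilon^{-2})$ expensive shots from every adaptive protocol that consumes $o(\sqrt d)$ copies. In the worst case and up to the logarithm, cheap single-copy shots therefore save nothing, cheap two-copy shots remove the dependence on $T$, and further copies help only in pairs.

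---

The quantities $\operatorname{tr}(O\rho^m)$ and $P_m=\operatorname{tr}\rho^m$ underlie purification-based error mitigation [1]. Zhou and Liu [2] estimate them by following a controlled shift of $m$ copies with a randomized measurement of one copy. This turns a classical shadow of $\rho$ [3] into a shadow of $\rho^m$ with the same second moment. An ancilla-free version is given in Ref. [4]. In both schemes, the whole statistical cost falls on the widest and most demanding circuit.

That circuit cannot be avoided altogether. With fewer than $m$ copies per shot, even one observable can require $\Omega(\sqrt d)$ samples [5], and the exact single-copy exponent is now known [6]. These results leave open *how often* the wide circuit must be run when narrow circuits are cheap.

The closest earlier result is by Chen, Zheng, Wang and Chen [7]. For Pauli strings $P$, they estimate $\operatorname{tr}(P\rho P\rho)$ by Bell sampling. They then obtain all $\operatorname{tr}(P\rho^m)$ from $\mathcal O(n/\epsilon^4)$ shots on $m$ copies of an $n$-qubit state. Their method relies on the Pauli algebra. The few-copy lower bounds of Refs. [8,9] concern linear functions, for which no wide shot is needed.

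Here we answer the question for general observables and every width of the cheap circuit, with upper and lower bounds that agree up to a factor $\log T$. Full proofs are in the appendices.

*Hybrid shadows and the cost of a shot.*—Let $\rho$ be an unknown $n$-qubit state and $d=2^n$. We are given Hermitian $O_1,\dots,O_T$ with $\|O_i\|\le1$. The task is to estimate all $\operatorname{tr}(O_i\rho^m)$ within $\epsilon$, with probability at least $1-\delta$ for every $\rho$. Throughout, $\epsilon,\delta\in(0,1/2)$.

A *shot* is a POVM on fresh copies of $\rho$. It may depend on all earlier outcomes, but only classical information passes between shots. Fix $1\le s<m$. A shot is *narrow* if it uses at most $s$ copies, and *wide* otherwise. Shot counts are maxima over measurement records. We write

$$
b=\lfloor s/2\rfloor,\qquad B=\min\{T,\ \epsilon^{-2/b}\},\tag{1}
$$

with $B=T$ when $s=1$.

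The hybrid circuit applies a controlled shift to $\rho^{\otimes m}$ and measures $X$ on the control qubit, with outcome $\xi=\pm1$. It also measures a POVM $\{M_y\}$ on the last copy. For any real function $f$, the calculation behind Theorem 1 of Ref. [2] gives, by linearity in $M_y$,

$$
\mathbb E[\xi f(y)]=\sum_y f(y)\operatorname{tr}(M_y\rho^m),\qquad
\mathbb E[f(y)^2]=\sum_y f(y)^2\operatorname{tr}(M_y\rho).\tag{2}
$$

With a standard shadow POVM, this solves the task with $\mathcal O(\max_i\|O_i\|^2_{\rm shadow}\,\epsilon^{-2}\log(T/\delta))$ wide shots. The squared shadow norm is $3^k$ for a weight-$k$ Pauli string under Pauli measurements, and can be exponential in $n$ for global observables.

*Calibrated hybrid estimation.*—We allow the estimator to be biased, provided that narrow shots can certify that the bias is small. For Hermitian $X$ and $1\le b<m$, define

$$
Q_b(X)=\operatorname{tr}(X\rho^bX\rho^b)=\|\rho^{b/2}X\rho^{b/2}\|_2^2 .
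$$

A shift test on $2b$ copies measures this quantity, and the Cauchy–Schwarz inequality gives

$$
|\operatorname{tr}(X\rho^m)|^2\le Q_b(X)\,P_{2m-2b}\le Q_b(X).\tag{3}
$$

It is therefore enough to reproduce each $O_i$ up to an operator with small $Q_b$.

> **Algorithm 1: Calibrated hybrid estimation**
>
> **Input:** the observables and an integer $K$.
>
> 1. Using shots on at most two copies, find a single-copy POVM and estimators with second moments $\mathcal O(K)$, whose bias operators $R_i$ satisfy $Q_1(R_i)=\mathcal O(1/K)$.
> 2. Using shots on at most $2b$ copies, find the $K$ leading directions of $Q_b$ in the span of the $R_i$. Mix their eigenbasis measurements into the POVM.
> 3. Run the $m$-copy hybrid circuit repeatedly with this POVM.
> 4. For each $i$, output the median of means of $\xi f_i(y)$.

**Proposition 1.** *Let $b,K\ge1$ be integers. Steps 1 and 2 can be carried out with $\mathrm{poly}(T,K^b)\log(1/\delta)$ shots on at most $2b$ copies. With probability at least $1-\delta$, they return a single-copy POVM $\{M_y\}$ and functions $f_i$ such that, for all $i$,*

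$$
\sum_y f_i(y)^2\operatorname{tr}(M_y\rho)\le48K,\qquad
Q_b\Big(O_i-\sum_y f_i(y)M_y\Big)\le13K^{-b}.\tag{4}
$$

The freely chosen number $K$ now plays the role of the squared shadow norm. Taking $K$ of order $\epsilon^{-2/b}$ gives our first main result.

**Theorem 1.** *For every list of observables, the task can be solved with $\mathrm{poly}(T,1/\epsilon)\log(1/\delta)$ narrow shots and*

$$
\mathcal O\big(B\epsilon^{-2}[\log T+\log(1/\delta)]\big)\tag{5}
$$

*shots of the $m$-copy hybrid circuit. Neither number depends on $n$. For $s\ge2$, the term $\log T$ may be replaced by $\epsilon^{-4/b}\log(1/\epsilon)$, so the number of wide shots is bounded independently of $T$.*

For $s=2$, this extends the $\epsilon^{-4}$ wide-shot count of Ref. [7] from Pauli strings to arbitrary observables, at a higher cost in two-copy shots. For $s\ge4$, it lowers the exponent.

*Limit of the hybrid framework.*—No other circuit on a fixed number of copies does substantially better.

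**Theorem 2.** *Fix $1\le s<m\le t$. There is a constant $c>0$ with the following property. For every $T\ge1$ there are $T$ observables of norm at most one, supported on $n_0=n_0(T,t)$ qubits, such that for all $\epsilon\le c$, $\delta\le1/10$ and sufficiently large $n$, any protocol that solves the task with at most $t$ copies per shot and at most $2^{(n-n_0)/2}$ copies in total makes at least*

$$
c\,B\epsilon^{-2}\log(1/\delta)\tag{6}
$$

*wide shots. For $s\ge2$, any $T$ pairwise anticommuting nonidentity Pauli strings can be used, with $n_0$ the size of their joint support.*

For $\delta\le1/T$, Eqs. (5) and (6) agree up to a constant factor; see Table I. Some cap on the total number of copies is necessary, since for $s\ge m/2$ about $\sqrt d$ narrow shots suffice on their own [5].

| Copies per narrow shot | $1$ | $2,3$ | $4,5$ | $2b,\,2b+1$ |
|---|---|---|---|---|
| Wide shots | $T\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-2-2/b}$ |

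**Table I.** Worst-case number of wide shots for $m>s$ and $T\ge\epsilon^{-2}$, in the setting of Theorem 2. Logarithms are omitted.

There are $3^k$ pairwise anticommuting Pauli strings of weight $k$ [10]. For $s\ge2$, the factor $3^k$ of Ref. [2] is thus necessary when $3^k\le\epsilon^{-2/b}$. For larger $k$ it can be replaced by $\epsilon^{-2/b}$.

The floor in Eq. (1) has a simple origin. The hard states polarize their dominant eigenvectors by $\pm\theta$ along one observable, with $\theta$ of order $\epsilon$. The signs cancel in all data of degree at most $s$. A term $\theta^2$ survives when the observable is inserted twice into a ring of $s$ copies. Two such insertions are at most $\lfloor s/2\rfloor$ copies apart, so an error branch of probability $\eta$ can absorb this term once $\eta^{b}\approx\theta^2$. A state has room for about $1/\eta$ such branches, one for each observable.

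*Application for general nonlinear functions.*—The POVM in Proposition 1 comes from a minimax argument. At the price of a worse exponent, swap tests and linear algebra already remove the dependence on $T$. This version covers the correlators

$$
F(i_1,\dots,i_m)=\operatorname{tr}(O_{i_1}\rho\,O_{i_2}\rho\cdots O_{i_m}\rho).
$$

**Proposition 2.** *Fix $m\ge2$. All $T^m$ values of $F$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from $\mathrm{poly}(T,1/\epsilon)\log(1/\delta)$ two-copy shots and $\mathrm{poly}(1/\epsilon)\log(1/\delta)$ shots on $m$ copies. Each shot is a controlled shift followed by measurements of the control qubit and of listed observables. The $m$-copy shots involve only $\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ of the observables, which are selected with $\mathrm{poly}(T)$ arithmetic operations.*

*Application in quantum error mitigation.*—Virtual distillation asks for the ratios $\operatorname{tr}(O_i\rho^m)/P_m$ within $\epsilon$. Suppose that the largest eigenvalue $\lambda_1$ of $\rho$ is at least a known $\lambda$. Hybrid shadows then use $\mathcal O(\max_i\|O_i\|^2_{\rm shadow}\lambda^{-2m}\epsilon^{-2}\log(T/\delta))$ shots, so the shadow norm multiplies the mitigation overhead $\lambda^{-2m}$.

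Calibration separates these costs. Since $P_{2m-2}\le\lambda_1^{m-2}P_m\le P_m^2/\lambda^2$, Eqs. (3) and (4) with $b=1$ bound the bias by $\sqrt{13/K}\,P_m/\lambda$. Choose $K=\mathcal O((\epsilon\lambda)^{-2})$ to make this at most $\epsilon P_m/8$. Then reduce the statistical errors of the numerators and the denominator to $\epsilon\lambda^m/8$. This gives all ratios within $\epsilon$ from

$$
\mathcal O\big(\lambda^{-2m-2}\epsilon^{-4}\log(T/\delta)\big)
$$

shots on $m$ copies. The calibration adds $\mathrm{poly}(T,1/(\epsilon\lambda))\log(1/\delta)$ shots on at most two copies, and one calibration serves every $m\ge2$.

*Concluding remarks.*—When $s$-copy shots are cheap, the worst-case cost of measuring many observables on $\rho^m$ is governed by $\epsilon^{-2/\lfloor s/2\rfloor}$ in place of the squared shadow norm. Three questions remain. At constant $\delta$, our bounds differ by a factor of at most $\mathcal O(\log T)$. We have not optimized the number of narrow shots. Finally, we do not know whether efficient circuits can reach the optimal exponent.

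---

## Appendix

Appendix A proves Proposition 1 and Theorem 1. Appendix B proves Theorem 2, and Appendix C proves Proposition 2. We write $\lambda_1\ge\lambda_2\ge\cdots$ and $|a\rangle$ for the eigenvalues and eigenvectors of $\rho$, so that

$$
Q_b(X)=\sum_{a,a'}(\lambda_a\lambda_{a'})^b|\langle a|X|a'\rangle|^2 .
$$

The operator norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and the normalized trace is $\overline{\operatorname{tr}}$.

## A. Calibration by narrow shots

### 1. A measurement that works on average

A *scheme* is a finite single-copy POVM $\{M_y\}$ together with real functions $f_1,\dots,f_T$. It defines

$$
A_i=\sum_yf_i(y)M_y,\qquad V_i=\sum_yf_i(y)^2M_y,\qquad R_i=O_i-A_i .
$$

Choosing one of several schemes at random averages the $A_i$ and $V_i$. The loss

$$
\ell_i(\rho)=\operatorname{tr}(\rho R_i^2)+K\operatorname{tr}(R_i\rho R_i\rho)+K^{-1}\operatorname{tr}(\rho V_i)
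$$

is a sum of three nonnegative terms, each convex under such mixing.

**Lemma 1.** *For every probability vector $\mu$ there is a scheme with $\sum_i\mu_i\ell_i(\rho)\le4$ for all states $\rho$.*

The proof uses a variant of the pretty good measurement. That measurement was used for average-case classical simulation in Ref. [11], and for shadow tomography together with a minimax argument in Ref. [12].

*Proof.* The attainable tuples $(A_i,V_i)_i$ form a convex set. The loss is continuous and convex in this tuple, and linear in $\rho\otimes\rho$. Apply Sion's minimax theorem on the compact convex hull of the operators $\rho\otimes\rho$. It then suffices to show that, for every finitely supported prior on $\rho$, the infimum of the expected loss is at most $3$. Since the loss is nonnegative, we may give $\mathbb I/d$ an arbitrarily small weight and assume that $\sigma=\mathbb E\rho$ is invertible.

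Given $\rho$, draw $g=\sum_a\sqrt{\lambda_a}\,z_a|a\rangle$ with independent $z_a$. Each $z_a$ equals $0$ with probability $1/2$ and is otherwise uniform on $\sqrt2\{\pm1,\pm \mathrm i\}$. Then $\mathbb E\,\bar z_az_{a'}=\delta_{aa'}$ and $\mathbb E\,\bar z_az_{a'}\bar z_ez_{e'}=\delta_{aa'}\delta_{ee'}+\delta_{ae'}\delta_{a'e}$. Hence, for Hermitian $R$,

$$
|g|^2\le2,\qquad \mathbb E[gg^\dagger\mid\rho]=\rho,\qquad
\mathbb E[(g^\dagger Rg-\operatorname{tr}\rho R)\,gg^\dagger\mid\rho]=\rho R\rho.\tag{A1}
$$

Let $\mathcal J(X)=(\sigma X+X\sigma)/2$. Its inverse $\mathcal J^{-1}(X)=2\int_0^\infty e^{-u\sigma}Xe^{-u\sigma}du$ preserves positivity and sends $\sigma$ to $\mathbb I$. Therefore

$$
M_y=\Pr(y)\,\mathcal J^{-1}(gg^\dagger),\qquad y=(\rho,g),
$$

is a finite POVM. It satisfies $\operatorname{tr}(\sigma M_y)=\Pr(y)|g|^2\le2\Pr(y)$.

Give the Hermitian matrices the inner product $\langle X,X'\rangle=\operatorname{tr}[X\mathcal J(X')]$. The map $\mathcal L(X)=\mathcal J^{-1}(\mathbb E\,\rho X\rho)$ is self-adjoint and positive semidefinite, because $\langle X,\mathcal LX'\rangle=\mathbb E\operatorname{tr}(X\rho X'\rho)$. Set

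$$
R_i=(1+K\mathcal L)^{-1}O_i,\qquad f_i(y)=K(g^\dagger R_ig-\operatorname{tr}\rho R_i).
$$

By Eq. (A1), $A_i=K\mathcal LR_i=O_i-R_i$, so $R_i$ is indeed the bias operator. The same equation gives $\operatorname{tr}(\sigma V_i)\le2K^2\langle R_i,\mathcal LR_i\rangle$. Consequently,

$$
\mathbb E\,\ell_i\le\langle R_i,R_i\rangle+3K\langle R_i,\mathcal LR_i\rangle
\le3\langle O_i,(1+K\mathcal L)^{-1}O_i\rangle\le3\operatorname{tr}(\sigma O_i^2)\le3.\qquad\square
$$

### 2. Proof of Proposition 1

We make polynomially many estimates. Each is the mean of a variable bounded by $\mathrm{poly}(T,K^b)$, and is needed to accuracy $1/\mathrm{poly}(T)$. In particular, $\operatorname{tr}(R\rho^bR'\rho^b)$ is measured by a shift test on $2b$ copies, followed by measurements of $R$ and $R'$ on copies $1$ and $b+1$. By Hoeffding's inequality, the stated budget makes all estimates accurate with probability at least $1-\delta$. We condition on this event.

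**Step 1.** We run multiplicative weights [13] on the indices $1,\dots,T$. For gains in $[0,8T]$ and $J=\mathcal O(T^2\log 2T)$ rounds, its average gain is at least that of the best index minus $1$.

When the current distribution is $p$, take the scheme of Lemma 1 for $\mu_i=p_i/2+1/(2T)$. On every state it satisfies $\sum_ip_i\ell_i\le8$ and $\ell_i\le8T$. The second bound implies $\|R_i\|^2\le8T$ and $\|V_i\|\le8KT$.

Estimate each $\ell_i(\rho)$ within $1$ using shots on at most two copies. Clip the estimates to $[0,8T]$ and use them as gains. The gain under $p$ is at most $9$ in each round. Every index therefore has average estimated loss at most $10$, and average true loss at most $11$. By convexity, the uniform mixture of the $J$ schemes satisfies

$$
\ell_i(\rho)\le11,\qquad\|R_i\|^2\le8T\qquad\text{for all }i.\tag{A2}
$$

**Step 2.** For this mixture and $v\in\mathbb R^T$, put $R_v=\sum_iv_iR_i$. Consider the quadratic forms

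$$
N(v)=|v|^2+\operatorname{tr}(\rho R_v^2)+KQ_1(R_v),\qquad H(v)=K^bQ_b(R_v).
$$

Estimate their matrices within $1/2$ in operator norm and add $\mathbb I/2$. This gives $N\preceq\widehat N\preceq N+\mathbb I$ and $H\preceq\widehat H\preceq H+\mathbb I$. Let $v^1,\dots,v^T$ be an $\widehat N$-orthonormal basis that diagonalizes $\widehat H$, in decreasing order of eigenvalue.

Since $\sum_{a,a'}\lambda_a\lambda_{a'}=1$, fewer than $K$ ordered pairs have $\lambda_a\lambda_{a'}>1/K$. Requiring $\langle a|R_v|a'\rangle=0$ for these pairs imposes fewer than $K$ real linear conditions, because $R_v$ is Hermitian. On the resulting subspace, $H(v)\le KQ_1(R_v)$, and hence $\widehat H(v)\le\widehat N(v)$. By the Courant–Fischer theorem, $\widehat H(v^k)\le1$ for all $k>K$.

Expand the standard basis vectors as $e_i=\sum_kc_{ik}v^k$. By Eq. (A2), $\sum_kc_{ik}^2=\widehat N(e_i)\le13$. The final scheme acts as follows.

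- With probability $1/2$, it runs the scheme of Step 1 and records $2f_i(y)$.
- For each $k\le\min\{K,T\}$, with probability $1/(2K)$, it measures $R_{v^k}$ and records $2Kc_{ik}$ times the outcome.
- With any remaining probability, it records zero.

Since $\operatorname{tr}(\rho R_{v^k}^2)\le1$, the second moment is at most $22K+26K=48K$. The bias operator is $R_w$ with $w=\sum_{k>K}c_{ik}v^k$, and $K^bQ_b(R_w)\le\widehat H(w)\le13$. $\square$

### 3. Proof of Theorem 1

If $B=T$, measure each observable separately in the hybrid circuit. Otherwise, apply Proposition 1 with $K=\lceil(52/\epsilon^2)^{1/b}\rceil$. By Eqs. (2)–(4), the variable $\xi f_i(y)$ has bias at most $\epsilon/2$ and second moment at most $48K$. The median of means and a union bound give Eq. (5).

For the last assertion we first shorten the list. Let $\Pi$ project onto the $r$ leading eigenvectors of $\rho$, with $\Pi=\mathbb I$ if $r\ge d$. All other eigenvalues are at most $1/r$, so

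$$
Q_b(\Pi X\Pi)\le\|\Pi X\Pi\|^2,\qquad 0\le Q_b(X)-Q_b(\Pi X\Pi)\le2r^{-b}\|X\|^2.\tag{A3}
$$

Estimate every $Q_b(O_i-O_j)$ within $\epsilon^2/32$ using narrow shots. Keep a maximal sublist whose pairwise estimates exceed $\epsilon^2/8$. By Eq. (3), every target value lies within $\epsilon/2$ of that of a known kept observable.

Take $r=\lceil(256/\epsilon^2)^{1/b}\rceil$. By Eq. (A3), any two kept observables satisfy $\|\Pi(O_i-O_j)\Pi\|\ge\epsilon/4$. Comparing volumes in real dimension at most $r^2$ shows that at most $(1+8/\epsilon)^{r^2}$ observables are kept. Apply the first part to this sublist with error $\epsilon/2$. $\square$

## B. Proof of Theorem 2

In this appendix, implied constants depend only on $s,m,t$.

The observables act on $\mathsf A=\mathbb C^D$, where $D=2^{n_0}$. Let $\omega\succeq0$ act on $\mathsf A\otimes\mathsf E$, with $\mathsf E$ finite-dimensional. Define an operator $C_j(\omega)$ on $\mathsf A^{\otimes j}$ by requiring

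$$
\overline{\operatorname{tr}}\,[C_j(\omega)\,W_1\otimes\cdots\otimes W_j]=\operatorname{tr}(W_1\omega\,W_2\omega\cdots W_j\omega)\tag{B1}
$$

for all operators $W_l$ on $\mathsf A$. It is unchanged by isometries on $\mathsf E$, and additive under direct sums in $\mathsf E$.

For a permutation $\pi$ of $k$ whole copies, put $C_\pi(\omega)=D^k\operatorname{tr}_{\mathsf E^{\otimes k}}(\omega^{\otimes k}\pi)$. Up to a reordering of factors that depends only on $\pi$, this is the tensor product of the $C_j(\omega)$ over the cycle lengths $j$ of $\pi$.

### 1. A criterion for hard instances

**Lemma 2.** *Let $\omega_0,\dots,\omega_K$ be states on $\mathsf A\otimes\mathsf E$, and let $\kappa>0$. Suppose that the following hold for $z=1,\dots,K$.*

*(a) $C_j(\omega_z)=C_j(\omega_0)$ for $j\le s$.*

*(b) $|\operatorname{tr}O_z(\omega_z^m-\omega_0^m)|\ge2^{m+2}\epsilon$.*

*(c) For each permutation $\pi$ of at most $t$ copies, $C_\pi(\omega_z)-C_\pi(\omega_0)=L_{\pi,z}+L'_{\pi,z}$, where*

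$$
\Big\|\sum_zv_zL_{\pi,z}\Big\|\le\kappa|v|\quad\text{for all }v\in\mathbb R^K,\qquad
\sum_z\overline{\operatorname{tr}}\,(L'_{\pi,z}L_{\pi,z}'^\dagger)\le\kappa^2.
$$

*Then, for $\delta\le1/10$ and sufficiently large $n$, any protocol as in Theorem 2 makes $\Omega(K\kappa^{-2}\log(1/\delta))$ wide shots.*

We hide $\mathsf E$ by a random embedding and compare with an experiment that redraws the embedding in every shot. This follows the strategy of Refs. [5,14]. A product inequality for blocks of copies, of the kind used below, also appears in Ref. [15].

*Proof.* **The ensembles.** Let $q=d/D$. Let $G$ be a $q\times\dim\mathsf E$ matrix of independent complex Gaussians of variance $1/q$. Under hypothesis $z\in\{0,\dots,K\}$, put

$$
\omega^G=(\mathbb I\otimes G)\,\omega_z\,(\mathbb I\otimes G)^\dagger,\qquad\zeta=\operatorname{tr}\omega^G,\qquad\rho=\mathcal D(\omega^G/\zeta),
$$

where $\mathcal D(X)=\frac12X+\frac12\operatorname{tr}(X)\,\mathbb I/d$. The variable $\zeta$ is a convex combination of Gamma variables with shape $q$ and mean one. Jensen's inequality gives

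$$
1\le\mathbb E\zeta^k\le\prod_{i<k}(1+i/q)\le e^{k^2/2q}.\tag{B2}
$$

As $q\to\infty$, $G^\dagger G\to\mathbb I$ in probability. For large $q$, every $\operatorname{tr}(O_i\rho^m)$ is therefore within $\epsilon/2$ of $2^{-m}\operatorname{tr}(O_i\omega_z^m)$, outside a bad event of probability at most $\delta^2/9$. By (b), thresholding the $z$-th estimate tests hypothesis $0$ against hypothesis $z$. For every good $G$, this test errs with probability at most $\delta$.

**Redrawing the embedding.** Wick's formula gives

$$
\overline\omega_z^{(k)}:=\mathbb E(\omega^G)^{\otimes k}=d^{-k}\sum_{\pi}(C_\pi(\omega_z)\otimes\mathbb I)\,\pi^{-1}.\tag{B3}
$$

Let $\overline{\Pr}_z$ be the law of the record when every $k$-copy shot instead receives the state $\mathcal D^{\otimes k}(\overline\omega_z^{(k)})/\mathbb E\zeta^k$. We use notation for discrete outcomes; densities are treated in the same way.

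Fix a record $h$ whose $l$-th effect $M_l$ acts on $k_l$ copies. The function

$$
\phi_l(G)=\operatorname{tr}\big[M_l\,\mathcal D^{\otimes k_l}\big((\omega^G)^{\otimes k_l}\big)\big]
$$

is a sum of squared moduli of homogeneous holomorphic polynomials in the entries of $G$. Bombieri's inequality [16], written in the Gaussian norm, states that $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$ for any two such polynomials. Applying it term by term gives

$$
\overline{\Pr}_z(h)\le\prod_l\mathbb E\phi_l\le\mathbb E\prod_l\phi_l
=\mathbb E\big[\zeta^{\sum_lk_l}\Pr\nolimits_\rho(h)\big]\le\mathbb E\big[\chi\Pr\nolimits_\rho(h)\big],
$$

where $\chi=\max\{1,\zeta\}^{\lfloor\sqrt q\rfloor}$. By Eq. (B2), $\mathbb E\chi^2\le1+e^2<9$.

Sum over the records on which a test errs, and apply Cauchy–Schwarz to the bad event. Both error probabilities in the redrawn experiment are then at most $3\delta+\delta\le0.4$. Data processing yields

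$$
\mathrm{KL}(\overline{\Pr}_0\|\overline{\Pr}_z)\ge(1-8\delta)\log\frac{1-4\delta}{4\delta}=\Omega(\log(1/\delta)).\tag{B4}
$$

**Information per shot.** Sum the left side of Eq. (B4) over $z$ and expand it by the chain rule. Every term is averaged over histories drawn from the same law $\overline{\Pr}_0$. By (a) and Eq. (B3), narrow shots contribute zero.

Consider a wide shot $\{M_y\}$ on $k\le t$ copies, with outcome distributions $p_z$. Put $u(y)=\operatorname{tr}M_y/d^k$ and $\varphi_y=\mathcal D^{\otimes k}(M_y)/\operatorname{tr}M_y$. Each $\varphi_y$ is a state, $\sum_yu(y)\varphi_y=\mathbb I/d^k$, and $p_z\ge2^{-k}u$. By Eqs. (B2) and (B3),

$$
\frac{p_z(y)-p_0(y)}{u(y)}=\sum_\pi\operatorname{Re}\operatorname{tr}\big[\varphi_y(L_{\pi,z}+L'_{\pi,z})\pi^{-1}\big]+o(1)
$$

as $q\to\infty$, uniformly over POVMs and outcomes.

The first bound in (c) gives $\sum_z(\operatorname{Re}\operatorname{tr}[\varphi_yL_{\pi,z}\pi^{-1}])^2\le\kappa^2$ for each $y$. For the other part, use $|\operatorname{tr}(\varphi_yL'\pi^{-1})|^2\le\operatorname{tr}(\varphi_yL'L'^\dagger)$ and average over $u$. For large $q$ we obtain

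$$
\sum_z\mathrm{KL}(p_0\|p_z)\le2^k\sum_{z,y}\frac{(p_z(y)-p_0(y))^2}{u(y)}=\mathcal O(\kappa^2).
$$

Comparison with Eq. (B4) proves the lemma. $\square$

### 2. Hiding the polarization of one observable

The main construction concerns traces of words in two positive matrices.

**Lemma 3.** *Let $s\ge2$. There are a constant $c_0\in(0,1]$, a density matrix $w$, and real numbers $g_j$ with $g_m>0$, depending only on $s,m,t$, for which the following holds. For all $0<\eta\le1$ and $0<\theta\le c_0\eta^{b/2}$ there are positive semidefinite matrices $X_\pm$ and $X'_\pm$ with these properties.*

*(i) $X_-=YX_+Y$ for a reflection $Y$. With $\Pi_a=(\mathbb I+(-1)^aY)/2$ and $\tau_a=X_+^{1/2}\Pi_aX_+^{1/2}$, for $j\le t$ and $a\in\{0,1\}^j$,*

$$
\operatorname{tr}(\tau_{a_1}\cdots\tau_{a_j})=\mathbf 1[a=0\cdots0]+\mathcal O(\eta).
$$

*(ii) For $x\in\{\pm1\}^j$, let*

$$
\Delta_j(x)=\operatorname{tr}(X'_{x_1}\cdots X'_{x_j})-\operatorname{tr}(w^j)\operatorname{tr}(X_{x_1}\cdots X_{x_j}).
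$$

*Then $\Delta_j=0$ for $j\le s$, and $\Delta_j(x)=\theta g_j\sum_lx_l+\mathcal O(\theta\sqrt\eta)$ for $j\le t$.*

*Proof.* **A family with adjustable parameters.** Let $\mathcal F$ be the real space whose orthonormal basis consists of the binary words of length at most $t$. For $a\in\{0,1\}$, let $U_a$ prepend the letter $a$ and annihilate words of length $t$. Set

$$
\Sigma_0=5\,\mathbb I+U_0+U_0^{\mathsf T},\qquad\Sigma_1=U_1+U_1^{\mathsf T}.
$$

Then $\Sigma_0\pm\Sigma_1\succeq\mathbb I$. A word used as a subscript denotes the corresponding product. Since $\Sigma_u|\emptyset\rangle$ equals $|u\rangle$ plus shorter words, the matrices $\Sigma_u$ with length $|u|\le t$ are linearly independent.

Call a real matrix $N\succeq0$ on $\mathbb R^2\otimes\mathcal F$ *admissible* if $\operatorname{tr}N\le1/4$. Regard the block row $(\langle a|\otimes\mathbb I)N^{1/2}$ as a vector $v_a\in\mathcal F\otimes(\mathbb R^2\otimes\mathcal F)$. For $|p|\le1/2$, define

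$$
Z_0=\begin{pmatrix}1&\sqrt\eta\,v_0^{\mathsf T}\\ \sqrt\eta\,v_0&\eta\,\Sigma_0\otimes\mathbb I\end{pmatrix},\qquad
Z_1=\begin{pmatrix}p&\sqrt\eta\,v_1^{\mathsf T}\\ \sqrt\eta\,v_1&\eta\,\Sigma_1\otimes\mathbb I\end{pmatrix}.
$$

We have $|v_0\pm v_1|^2\le2\operatorname{tr}N\le1/2\le1\pm p$. The Schur complement criterion therefore gives $Z_0\pm Z_1\succeq0$.

For words of length between $2$ and $t$, put

$$
\beta_N(aua')=v_a^{\mathsf T}(\Sigma_u\otimes\mathbb I)v_{a'}=\operatorname{tr}\big[(|a\rangle\langle a'|\otimes\Sigma_u)N\big].
$$

Up to powers of $\eta$, these are the Boolean cumulants [17] of $(Z_0,Z_1)$ at the first coordinate. The matrices $|a\rangle\langle a'|\otimes\Sigma_u$ are linearly independent, and transposition reverses the word. The linear map $N\mapsto\beta_N$ thus sends the symmetric matrices onto all reversal-symmetric arrays.

Let $N_0$ be the multiple of the identity with trace $1/8$. It lies in the interior of the admissible set. Hence there is a constant $c_1>0$ such that

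$$
\text{every reversal-symmetric array within }c_1\text{ of }\beta_{N_0}\text{ comes from an admissible }N.\tag{B5}
$$

**The reference pair.** Take $X_\pm=Z_0\pm Z_1$ at $(N,p)=(N_0,0)$. Then $v_a\propto\sum_u|u\rangle|a,u\rangle$. Let $Y$ fix the first coordinate and multiply $|u\rangle|a,u'\rangle$ by $-1$ exactly when $uau'$ has an odd number of ones. It follows that $YZ_aY=(-1)^aZ_a$, so $X_-=YX_+Y$.

Expand $\operatorname{tr}\prod_l\tau_{a_l}=\operatorname{tr}\prod_l(X_+\Pi_{a_l})$ as a sum over closed walks on the two blocks. The walk that stays in the first block contributes $\mathbf 1[a=0\cdots0]$, and every other walk contributes $\mathcal O(\eta)$. This proves (i).

**A generating function.** Work with noncommuting variables $y_0,y_1$ and discard degrees above $t$. Write $\equiv$ for equality modulo cyclic rotation of words, and $[\,\cdot\,]_j$ for the part of degree $j$. Set

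$$
\mathcal B=y_0+py_1+\sum_{|u|\ge2}\eta^{|u|-1}\beta_N(u)\,y_u .
$$

Cut each closed walk at its visits to the first block. Walks of length $j$ with $k$ visits contribute $(j/k)[\mathcal B^k]_j$ modulo rotation, as one sees by marking one visit. Therefore

$$
\sum_{|u|\ge1}\frac{\operatorname{tr}Z_u}{|u|}\,y_u\equiv\sum_{k\ge1}\frac{\mathcal B^k}{k}+\Lambda.\tag{B6}
$$

Here $\Lambda$ collects the walks that avoid the first block, and does not depend on $(N,p)$. Traces are invariant under rotation, so Eq. (B6) determines all of them.

Let $\mathcal B_0$ be the reference series, $\mathcal G=(1-\mathcal B_0)^{-1}$, and $\mathcal G_k=[\mathcal G]_k$. Replacing $\mathcal B_0$ by $\mathcal B_0+\mathcal E$ changes Eq. (B6) by

$$
\sum_{k\ge1}\frac{(\mathcal G\mathcal E)^k}{k}\tag{B7}
$$

modulo rotation. To check this, replace $\mathcal E$ by $x\mathcal E$ and differentiate in $x$. Both derivatives are equivalent to $(1-\mathcal B_0-x\mathcal E)^{-1}\mathcal E$.

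**Cancelling the second order.** For $1\le j\le s$, define

$$
\Xi_j=\sum_{0\le k<(j-2)/2}y_1\mathcal G_ky_1+\tfrac12\,y_1\mathcal G_{(j-2)/2}\,y_1,
$$

where the last term is present only for even $j$. Pairing the terms $k$ and $j-2-k$ gives

$$
[\mathcal G\,\Xi_j]_j\equiv\tfrac12[(\mathcal Gy_1)^2]_j.\tag{B8}
$$

Each $\Xi_j$ is reversal-symmetric and has bounded coefficients. Its words have lengths between $2$ and $b+1$.

By inverting a Vandermonde matrix, choose linear combinations $\Xi^{(1)},\dots,\Xi^{(s)}$ of the $\Xi_j$ such that

$$
\sum_{\alpha=1}^s\alpha^j\,\Xi^{(\alpha)}=\Big(\sum_{\alpha=1}^s\alpha^j\Big)\Xi_j,\qquad1\le j\le s.\tag{B9}
$$

Take components indexed by $r\in\{1,\dots,s+1\}$ and $\alpha\in\{1,\dots,s\}$. Give component $(r,\alpha)$ multiplicity $\binom{s+1}{r}$, sign $\sigma_r=(-1)^{s+1-r}$, and weight $w_{r\alpha}\propto r\alpha$. Normalize the weights, counted with multiplicity, to form a diagonal density matrix $w$. Let

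$$
g_j=\sum_{r,\alpha}\binom{s+1}{r}\sigma_rw_{r\alpha}^j .
$$

The sum $\sum_r\binom{s+1}{r}\sigma_rr^j$ counts surjections from $j$ points onto $s+1$ points. Thus $g_j=0$ for $1\le j\le s$, and $g_m>0$.

Define $X'_\pm$ as the direct sum of the matrices $w_{r\alpha}(Z_0\pm Z_1)$. The parameters of component $(r,\alpha)$ are chosen to realize

$$
\mathcal E=\sigma_r\theta\,y_1-\theta^2\,\Xi^{(\alpha)}+\sum_{j=2}^s\Theta_j.\tag{B10}
$$

The corrections $\Theta_j$ are homogeneous of degree $j$ and common to all components. We first choose them and then verify that Eq. (B10) can be realized.

For $j\le s$, the total change in degree $j$ is $\operatorname{tr}(w^j)$ times an average of Eq. (B7). Since $g_j=0$, the sign in this average is uniform. It is independent of $\alpha$, whose probability is proportional to $\alpha^j$. Without the corrections, the average is an even polynomial in $\theta$. Its quadratic term vanishes by Eqs. (B8) and (B9). The average is therefore $\mathcal O(\theta^4)$, and it is zero for $j=1$.

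Now proceed through $j=2,\dots,s$. Earlier corrections of size $\mathcal O(\theta^4)$ keep the residual in degree $j$ of that size. The correction $\Theta_j$ adds exactly $\Theta_j$ to this residual and leaves lower degrees unchanged. Choose it to be minus the rotation average of the residual. It is reversal-symmetric because every series $\mathcal B$ used so far is. This gives $\Delta_j=0$ for all $j\le s$.

**Realizability.** Equation (B10) sets $p=\sigma_r\theta$ and changes each $\beta_N(u)$ by at most

$$
\mathcal O(\theta^2\eta^{-b})+\mathcal O(\theta^4\eta^{-(s-1)})=\mathcal O(c_0^2),
$$

where we used $s-1\le2b$. For small $c_0$, statement (B5) supplies an admissible $N$ for every component.

Finally, for any $j\le t$, the total change in degree $j$ is $\theta g_j\mathcal G_{j-1}y_1+\mathcal O(\theta^2)$. We have $\mathcal G_{j-1}=y_0^{j-1}+\mathcal O(\eta)$ and $\theta\le\sqrt\eta$. Up to $\mathcal O(\theta\sqrt\eta)$, the weighted trace of a word therefore changes by $\theta g_j$ if the word contains a single one, and by zero otherwise. Expanding $\prod_l(Z_0+x_lZ_1)$ proves (ii). $\square$

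### 3. The case $s\ge2$

Let $\Gamma_1,\dots,\Gamma_T$ be the anticommuting Pauli strings and $O_z=\Gamma_z$. With a small constant $c_2$ to be fixed below, set

$$
\theta=2^{m+3}\epsilon/g_m,\qquad\eta=(\theta/c_0)^{2/b},\qquad K=\min\{T,\lfloor c_2/\eta\rfloor\}.
$$

For small $\epsilon$ we have $\eta\le c_2$ and $K=\Omega(B)$.

Let $P^z_\pm=(\mathbb I\pm\Gamma_z)/2$. Choose $u_+=X_+^{1/2}$ and $u_-=X_+^{1/2}Y$, so that $u_\pm^\dagger u_\pm=X_\pm$. Define the completely positive map

$$
\mathcal N_z(\omega)=\sum_{x,x'=\pm}P^z_x\,\omega\,P^z_{x'}\otimes u_xu_{x'}^\dagger
=\omega\otimes\tau_0+\Gamma_z\omega\Gamma_z\otimes\tau_1.\tag{B11}
$$

Each map appends its own register to $\mathsf E$. The last expression shows that the maps commute. Define $\mathcal N'_z$ by the first expression, with $(X'_\pm)^{1/2}$ in place of $u_\pm$.

Let $\Phi$ be maximally entangled between $\mathsf A$ and a register of $\mathsf E$. Since $\langle\Phi|P^z_{x'}WP^z_x|\Phi\rangle=\delta_{xx'}\overline{\operatorname{tr}}(WP^z_x)$, Eq. (B1) gives

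$$
C_j(\mathcal N_z\Phi)=\sum_x\operatorname{tr}(X_{x_1}\cdots X_{x_j})\,P^z_{x_1}\otimes\cdots\otimes P^z_{x_j}.\tag{B12}
$$

The same formula holds for $\mathcal N'_z$ and $X'_\pm$.

Equations (B1) and (B11) also give $C_j(\mathcal N_i\omega)=\mathcal T_i(C_j(\omega))$ for every $\omega$, where

$$
\mathcal T_i(C)=\sum_{a\in\{0,1\}^j}\operatorname{tr}(\tau_{a_1}\cdots\tau_{a_j})\Big(\bigotimes_l\Gamma_i^{a_l}\Big)\,C\,\Big(\bigotimes_l\Gamma_i^{a_{l-1}}\Big),\qquad a_0=a_j.
$$

By Lemma 3(i), $\mathcal T_i=\mathrm{id}+\mathcal O(\eta)$ in the norm induced by the operator norm. Hence $\mathcal T=\prod_{i\le K}\mathcal T_i$ equals $\mathrm{id}+\mathcal O(c_2)$, and omitting one factor changes it by $\mathcal O(\eta)$.

Define the unnormalized states

$$
\widetilde\omega_0=\Big(\prod_{i\le K}\mathcal N_i\Big)(\Phi)\otimes w,\qquad
\widetilde\omega_z=\Big(\prod_{i\le K,\ i\ne z}\mathcal N_i\Big)(\mathcal N'_z\Phi),
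$$

and embed their environments in a common space. Because the maps commute, we may apply $\mathcal N_z$ first in $\widetilde\omega_0$. Equation (B12) and Lemma 3(ii) then yield

$$
\begin{aligned}
C_j(\widetilde\omega_z)-C_j(\widetilde\omega_0)
&=\Big(\prod_{i\ne z}\mathcal T_i\Big)\Big(\sum_x\Delta_j(x)\bigotimes_lP^z_{x_l}\Big)\\
&=\theta g_j\,\mathcal T\Big(\sum_l\Gamma_z^{(l)}\Big)+\mathcal O(\theta\sqrt\eta).
\end{aligned}\tag{B13}
$$

Here $\Gamma_z^{(l)}$ acts on copy $l$, and the error is in operator norm. The first line vanishes for $j\le s$. In particular, all $\widetilde\omega_z$ have the same trace $1+\mathcal O(c_2)$. Dividing by it gives states $\omega_z$ that satisfy condition (a) of Lemma 2.

For (b), pair Eq. (B13) at $j=m$ with $\Gamma_z^{(1)}$. Since $\Gamma_z$ is traceless and squares to $\mathbb I$, the gap is $\theta g_m(1+\mathcal O(\sqrt{c_2}))$. For small $c_2$ this is at least $\theta g_m/2=2^{m+2}\epsilon$.

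For (c), note that $\|C_j(\omega_0)\|=\mathcal O(1)$ and expand the tensor product over the cycles of $\pi$. Using $\theta\le\sqrt\eta$, we obtain

$$
C_\pi(\omega_z)-C_\pi(\omega_0)=\theta\,\mathcal L_\pi(\Gamma_z)+\mathcal O(\theta\sqrt\eta),
$$

where $\mathcal L_\pi$ is a linear map of norm $\mathcal O(1)$ that does not depend on $z$. Anticommutation gives $\|\sum_zv_z\Gamma_z\|=|v|$. The squared norms of the remainders sum to $\mathcal O(K\eta\theta^2)=\mathcal O(\theta^2)$. Thus (c) holds with $\kappa=\mathcal O(\epsilon)$, and Lemma 2 gives Eq. (6).

### 4. The case $s=1$

Anticommuting observables are not enough here, since their tensor squares commute. We use the strong convergence theorem of Haagerup and Thorbjørnsen [18] in the following form. Let $H_1,\dots,H_T$ be independent GUE matrices with $\mathbb E\,\overline{\operatorname{tr}}H_z^2=1$, and let $W_1,\dots,W_T$ be fixed Hermitian matrices. As the size of the $H_z$ grows, almost surely

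$$
\limsup\Big\|\sum_zW_z\otimes H_z\Big\|\le2\Big\|\sum_zW_z^2\Big\|^{1/2}.
$$

Let $J$ be the least power of two with $J\ge T$. For $x=1,\dots,J$ in turn, we choose traceless Hermitian matrices $O_z^{[x]}$ with $\overline{\operatorname{tr}}(O_z^{[x]})^2\ge1/10$, such that

$$
\Big\|\sum_zv_z\,O_z^{[x_1]}\otimes\cdots\otimes O_z^{[x_k]}\Big\|\le|v|\tag{B14}
$$

for all $1\le k\le t$, all distinct labels $x_1,\dots,x_k$, and all $v\in\mathbb R^T$.

To make the choice for label $x$, take $O_z^{[x]}=\frac13H_z\otimes\mathrm{diag}(1,-1)$, with the size a large power of two. The matrices with earlier labels are fixed contractions. Apply the cited bound to each of their finitely many tensor products, and to each $v$ in a finite $1/4$-net of the unit sphere. For a suitable realization, all these norms are at most $3/4$, which implies Eq. (B14). The normalized second moment tends to $1/9$.

Tensor with identities to give all labels the same dimension, and set $O_z=\bigoplus_xO_z^{[x]}$. Let $\theta=10\cdot2^{2m+3}\epsilon$, which is at most one for small $\epsilon$. Let $\psi_{z,\pm}$ purify $(\mathbb I\pm\theta O_z)/D$. Using three orthogonal subspaces of $\mathsf E$, define

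$$
\omega_z=\tfrac12\psi_{z,+}\oplus\tfrac14\psi_{z,-}\oplus\tfrac14\psi_{z,-},
$$

and let $\omega_0$ be the same state with $\theta=0$. Then

$$
C_j(\omega_z)=2^{-j}(\mathbb I+\theta O_z)^{\otimes j}+2\cdot4^{-j}(\mathbb I-\theta O_z)^{\otimes j}.
$$

Condition (a) holds because $C_1=\mathbb I$. The gap in (b) is $\theta(2^{-m}-2\cdot4^{-m})\,\overline{\operatorname{tr}}O_z^2\ge2^{m+2}\epsilon$.

For (c), the difference $C_\pi(\omega_z)-C_\pi(\omega_0)$ is a sum over nonempty sets of copies. Each term applies $O_z$ to those copies, with a coefficient $\mathcal O(\theta)$ independent of $z$. Let $L_{\pi,z}$ be its restriction to the subspace where all copies have distinct labels. Equation (B14) bounds this part.

The remainder has norm $\mathcal O(\theta)$ and is supported on a projector of normalized trace at most $t^2/J\le t^2/T$. Thus (c) holds with $K=T$ and $\kappa=\mathcal O(\epsilon)$. Lemma 2 completes the proof of Theorem 2. $\square$

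## C. Proof of Proposition 2

We use the greedy linear-dependence test of kernel regression [19]. Let $\gamma=(\epsilon/4m)^2$ and $G_{ij}=\operatorname{tr}(O_i\rho O_j\rho)$. Estimate this symmetric matrix entrywise within $\gamma/(20T)$ by swap tests, and add $1.05\gamma\,\mathbb I$. With probability at least $1-\delta/2$, the result satisfies

$$
G+\gamma\,\mathbb I\preceq\widehat G\preceq G+1.1\gamma\,\mathbb I.
$$

Start with $S=\emptyset$. While some $e_i$ has squared $\widehat G$-distance greater than $2\gamma$ from $\operatorname{span}\{e_k:k\in S\}$, add $i$ to $S$. At termination, projecting each $e_i$ with $i\notin S$ gives a vector $c_i\in\mathbb R^S$ such that

$$
Q_1\Big(O_i-\sum_{k\in S}c_{ik}O_k\Big)+\gamma(1+|c_i|^2)\le2\gamma.
$$

Hence $|c_i|\le1$, and the $Q_1$ term is at most $\gamma$. For $i\in S$, take $c_i=e_i$.

To bound $|S|$, note that the selection rule gives $\det(\widehat G_S/\gamma)\ge2^{|S|}$. Apply Eq. (A3) with $b=1$ and $r=\lceil20/\gamma\rceil$. It splits $G$ into two positive semidefinite matrices. The first has rank at most $r^2$ and diagonal entries at most $1$. The second has diagonal entries at most $\gamma/10$.

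Now use $\log\det(\mathbb I+A+A')\le\log\det(\mathbb I+A)+\operatorname{tr}A'$ for $A,A'\succeq0$, together with concavity of the logarithm. This gives

$$
|S|\log2\le r^2\log\Big(1+\frac{|S|}{\gamma r^2}\Big)+\frac{|S|}{5}.
$$

It follows that $|S|=\mathcal O(r^2\log(1/\gamma))=\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ for fixed $m$.

Put $X_i=\rho^{1/2}O_i\rho^{1/2}$. Then $\|X_i\|_2\le1$ and $F(i_1,\dots,i_m)=\operatorname{tr}(X_{i_1}\cdots X_{i_m})$. For $m\ge2$, the trace of a product of $m$ matrices is bounded in modulus by the product of their Hilbert–Schmidt norms. Therefore

$$
\Big|F(i_1,\dots,i_m)-\sum_{k\in S^m}c_{i_1k_1}\cdots c_{i_mk_m}F(k_1,\dots,k_m)\Big|\le(1+\sqrt\gamma)^m-1\le\epsilon/2.
$$

The coefficients have absolute sum at most $|S|^{m/2}$. It suffices to estimate the $|S|^m$ values inside the sum within $\epsilon/(2|S|^{m/2})$. Each is obtained from a controlled shift, an $X$ or $Y$ measurement of the control qubit, and a measurement of one listed observable on each copy. This takes $\mathcal O(|S|^{2m}\epsilon^{-2}\log(|S|^m/\delta))$ shots on $m$ copies. $\square$
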